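# Two Short Proofs of the Convergence Rate of Multi-Level Monte Carlo Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level Monte Carlo Actor-Critic (MAC) is an average-reward reinforcement learning method that runs without knowing the mixing time. Suttle et al. (2023) derive its convergence rate from separate analyses of the actor, the critic and the reward tracker. We prove their theorem, with its hypotheses and stepsizes, from one variance bound and one covariance identity. The bound we obtain holds for every iterate on every sample path. The proof also shows that one hypothesis, an almost sure bound on the multi-level gradient, forces the conclusion whichever way the actor moves. A two-state example shows that the theorem fails if this hypothesis is dropped. We therefore give a second short proof, which attains the same rate without the hypothesis after changing only the actor stepsize.

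## 1 Introduction

Reinforcement learning algorithms learn from correlated data, and the mixing time that measures this correlation is rarely known. Suttle et al. (2023) addressed this by using multi-level Monte Carlo (MLMC) estimates, with rollout cap $T_{\max}$, in all three updates of actor-critic. Their main result, Theorem 4.8, is

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le \mathcal O(\mathcal E_{app})+\widetilde{\mathcal O}\Big(\frac{\tau_{mix}\log T_{\max}}{\sqrt T}\Big)+\widetilde{\mathcal O}\Big(\frac{\tau_{mix}\log T_{\max}}{T_{\max}}\Big).\tag{1}
$$

Here $J$ is the average reward, $\mathcal E_{app}$ is the critic's approximation error, and $\tau_{mix}$ is the largest mixing time met in training.

Their argument uses ten lemmas and three intermediate theorems, and two of its steps do not deliver (1). First, it ends with the square root of the last term, which Patel et al. (2024) repaired. Second, the proof of their Theorem C.4 omits a factor $(1+T)^{3/4}$ from the inverse actor stepsize. We know of no published repair of that step.

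**Table 1.** Proofs of the rate for average-reward actor-critic. Hypothesis (H) is the almost sure bound on the MLMC policy gradient, and $\omega^*$ is the critic's target.

| Reference | Algorithm | Uses (H) | Regularity of $\omega^*$ used | Argument |
|---|---|---|---|---|
| Suttle et al. (2023), Patel et al. (2024) | MAC | Yes | Lipschitz | Three error analyses |
| Chen and Zhao (2023) | One-sample actor-critic | n/a | Smooth | Three coupled error analyses |
| **Theorem 4.5** | MAC | Yes | Bounded | One covariance estimate |
| **Theorem 4.9** | MAC, new actor stepsize | No | Lipschitz (proved here) | Two one-step inequalities |

Our contributions are as follows.

- We prove (1) under the original hypotheses and stepsizes, in a stronger pathwise form (Theorem 4.5). The whole proof is Appendix A. It needs no critic analysis, ascent inequality or AdaGrad lemma.
- We show that with those stepsizes (1) is false without (H) (Proposition 5.1).
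- We prove (1) without (H) for an actor stepsize that uses no mixing information (Theorem 4.9).

### 1.1 Related Works

**Multi-level Estimation.** MAC takes its estimator from Dorfman and Levy (2022). Beznosikov et al. (2023) simplified the analysis of such estimators with a direct second-moment bound for Markov sums. Proposition 4.4 and Lemma B.1 are versions of these known facts, proved here for completeness.

**Policy Gradient and TD Learning.** Writing the gradient as a covariance of rewards and scores is the likelihood-ratio method (Glynn, 1990; Baxter and Bartlett, 2001). Treating the reward tracker and critic as one rescaled linear system goes back to Tsitsiklis and Van Roy (1999). Ganesh et al. (2024) also treat them jointly, in a nested-loop MLMC method.

**Actor-Critic.** The original analysis of MAC follows Wu et al. (2020). Our second proof is closer to Chen, Sun and Yin (2021) and Shen and Chen (2022). From them we take the cancellation of the critic's drift against the squared mean actor step. They need a smooth target. Huang et al. (2024) and Chandak (2025) showed, using auxiliary sequences, that a Lipschitz target suffices under martingale noise.

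We use the squared distance to the graph of the target instead. Reusing the minimizer of such an envelope for one step is the device of Davis and Drusvyatskiy (2019); see also Chen et al. (2020). We are not aware of an earlier use of this particular potential, or of the argument for Theorem 4.5.

## 2 Problem Formulation

Consider a Markov decision process with finite state and action spaces $\mathcal S,\mathcal A$, kernel $p$, and rewards $r(s,a)\in[0,r_{\max}]$. A policy $\pi_\theta>0$, $\theta\in\mathbb R^d$, induces a state kernel $P_\theta$ with stationary law $d_\theta$.

Write $z=(s,a,s')$ for a transition and $\Gamma_\theta(z)=d_\theta(s)\pi_\theta(a|s)p(s'|s,a)$ for its stationary law. The mean of $f$ under this law is $\Gamma_\theta f$. The objective is $J(\theta)=\Gamma_\theta r$.

Let $V_\theta(s)=\sum_{i\ge0}\mathbb E[r(s_i,a_i)-J(\theta)\mid s_0=s]$, and set

$$
\psi_\theta(z)=\nabla\log\pi_\theta(a|s),\qquad \delta^*_\theta(z)=r(s,a)-J(\theta)+V_\theta(s')-V_\theta(s).
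$$

Both have mean zero given $s$, the second by Bellman's equation. The policy gradient theorem (Sutton et al., 1999) states that

$$
\nabla J(\theta)=\Gamma_\theta(\delta^*_\theta\,\psi_\theta).\tag{2}
$$

Norms are Euclidean, $\|f\|_\infty=\max_z\|f(z)\|$, and $\log=\log_2$.

### 2.1 Mixing Times

Let $\tau^\theta$ be the least $m\ge1$ with $\max_s\|P_\theta^m(\cdot|s)-d_\theta\|_{TV}\le1/4$, and let $\tau_{mix}=\max_{t\le T}\tau^{\theta_t}$. We use the standard estimate (Levin and Peres, 2017, Section 4.5)

$$
\max_s\|P_\theta^m(\cdot|s)-d_\theta\|_{TV}\le2^{-\lfloor m/\tau^\theta\rfloor}\qquad(m\ge0).\tag{3}
$$

## 3 Actor-Critic Method

### 3.1 Elements of Actor-Critic

The critic approximates $V_\theta(s)$ by $\phi(s)^\top\omega$, where $\|\phi(s)\|\le1$. A scalar $\eta$ tracks $J(\theta)$. The temporal difference and the critic and actor directions are

$$
\delta(z)=r(s,a)-\eta+(\phi(s')-\phi(s))^\top\omega,\qquad g(z)=\delta(z)\phi(s),\qquad h(z)=\delta(z)\psi_\theta(z).
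$$

The critic's target $\omega^*(\theta)$ solves $A_\theta\omega=b_\theta$, where

$$
A_\theta=\Gamma_\theta[\phi(s)(\phi(s)-\phi(s'))^\top],\qquad b_\theta=\Gamma_\theta[(r-J(\theta))\phi(s)].
$$

Its approximation error is $\mathcal E_{app}=\sup_\theta\|\phi^\top\omega^*(\theta)-V_\theta\|_{L^2(d_\theta)}$.

### 3.2 Multi-level Monte Carlo Actor-Critic

Fix $T_{\max}\ge2$ and let $j_{\max}=\lfloor\log T_{\max}\rfloor$. Iteration $t=1,2,\dots$ draws an independent level $j\ge1$ with probability $2^{-j}$. It then follows $\pi_{\theta_t}$ for $2^j$ transitions $z^1,z^2,\dots$. As in Section 4.1 of Suttle et al., each rollout starts from a fixed law $\mu_0$. Both proofs also cover a single continuing trajectory; see the end of Appendix A.

For a function $f$ of transitions, put $f^k=2^{-k}\sum_{i\le2^k}f(z^i)$ and

$$
\hat f=f^0+\mathbf 1\{j\le j_{\max}\}\,2^j(f^j-f^{j-1}).\tag{4}
$$

With $g$ and $h$ evaluated at the current iterates, MAC performs

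$$
\eta_{t+1}=(1-\beta_t)\eta_t+\beta_t\hat r_t,\qquad \omega_{t+1}=\Pi_\Omega(\omega_t+\beta_t\hat g_t),\qquad \theta_{t+1}=\theta_t+\alpha_t\hat h_t.\tag{5}
$$

These are the recursions analyzed in the appendices of Suttle et al.; their displayed algorithm has misprints in the signs and in the actor step. The set $\Omega$ is a centered ball of radius $R_\omega$ containing $\omega_1$ and every $\omega^*(\theta)$. We write $R=\max\{1,r_{\max},R_\omega,|\eta_1|\}$.

The stepsizes of their theorem are

$$
\beta_t=(1+t)^{-1/2},\qquad \alpha_t=(1+t)^{-3/4}\Big(\sum_{k\le t}\|\hat h_k\|^2\Big)^{-1/2},\tag{6}
$$

with no actor step while the sum is zero. We keep this $\beta_t$ throughout.

## 4 Non-asymptotic Convergence Analysis

We first state the assumptions and the variance bound that both proofs use. We then treat the original theorem, followed by the version without (H). Proofs are in the appendix.

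### 4.1 Assumptions and Propositions

The following assumptions come from Suttle et al. The first is stated in the form in which their proof uses it.

**Assumption 4.1.** There is $\lambda\in(0,1]$ with $\omega^\top A_\theta\omega\ge\lambda\|\omega\|^2$ for all $\theta,\omega$.

**Assumption 4.2.** For all $\theta,\theta'$, we have $\|\psi_\theta\|_\infty\le B$ and $\|\psi_\theta-\psi_{\theta'}\|_\infty\le K\|\theta-\theta'\|$.

**Assumption 4.3.** For each $\theta$ there is $k$ with $\max_{s,s'}\|P_\theta^k(\cdot|s)-P_\theta^k(\cdot|s')\|_{TV}<1$.

The last assumption makes $d_\theta$ unique and $\tau^\theta$ finite. It requires no uniformity in $\theta$.

**Proposition 4.4.** *Along a trajectory of $\pi_\theta$ from any initial state, every vector-valued $f$ satisfies*

$$
\mathbb E\Big\|\sum_{i=1}^n\big(f(z^i)-\Gamma_\theta f\big)\Big\|^2\le20\,\tau^\theta n\,\|f\|_\infty^2 .
$$

### 4.2 Convergence Rate under the Original Hypotheses

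Theorem 4.8 of Suttle et al. inherits from their Theorem 4.6 the hypotheses that $\|\nabla J(\theta)\|\le G$ for all $\theta$ and that

$$
\|\hat h_t\|\le G\quad\text{almost surely, for all }t.\tag{H}
$$

Its hidden constants depend on $G$. It also assumes that $J$ is smooth, which we do not need here.

**Theorem 4.5 (Convergence Rate).** *Suppose that Assumptions 4.1–4.3, $\|\nabla J\|\le G$ and (H) hold, and use the stepsizes (6). Then almost surely, for every $t$,*

$$
\|\nabla J(\theta_t)\|^2\le C\Big(\mathcal E_{app}+\frac{\tau^{\theta_t}}{\sqrt t}+\frac{\tau^{\theta_t}\log T_{\max}}{T_{\max}}\Big),
$$

*where $C$ depends only on $B,K,R,G$.*

Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, averaging gives (1). The random quantity $\tau_{mix}$ in (1) may be read as its expectation or as any almost sure upper bound.

**Remark.** Hypothesis (H) constrains even very unlikely runs. On one such run, $\eta$ becomes comparable to the largest possible reward estimate while $\theta$ moves by only $\mathcal O(t^{-1/4})$. Since $\hat h$ contains the term $-\eta\hat\psi$, (H) bounds the product of the fluctuations of rewards and of scores. That product controls their covariance, and hence the gradient.

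This reasoning never uses the direction of the actor step. A guarantee that reflects learning should therefore avoid (H), and the rest of this section provides one.

### 4.3 Convergence of the Actor and the Critic

Combine the tracker and the critic by setting

$$
x_t=(\eta_t/\lambda,\ \omega_t),\qquad x^*(\theta)=(J(\theta)/\lambda,\ \omega^*(\theta)),\qquad e_t=x_t-x^*(\theta_t).
$$

**Proposition 4.6.** *Under Assumptions 4.1–4.3, $x^*$ is Lipschitz with constant at most $32|\mathcal S|BR/\lambda^2$.*

Let $\ell>0$ be any Lipschitz constant of $x^*$. Our potential is a weighted squared distance from $(\theta_t,x_t)$ to the graph of $x^*$:

$$
W_t=\min_{u\in\mathbb R^d}\big\{\|x_t-x^*(u)\|^2+\kappa\|\theta_t-u\|^2\big\},\qquad\kappa=24\ell^2/\lambda.\tag{7}
$$

The minimizer is known before rollout $t$ is drawn, so the actor's noise never passes through the nonlinear map $x^*$.

For the rest of this section, assume Assumptions 4.1–4.3 and that $J$ is $L$-smooth. Let $\tau$ be a constant with $\tau_{mix}\le\tau$ almost surely, and let $t\le T$. Write $\mathbb E_t$ for expectation given the history before iteration $t$, and put

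$$
\bar h_t=\mathbb E_t\hat h_t,\quad D_t=3R+|\eta_t|,\quad \zeta=\frac{40\tau}{T_{\max}},\quad v=240\tau\log(2T_{\max}),\quad c=\frac{\lambda}{20B\ell}.
$$

Here and in Appendix B, $C$ denotes constants depending only on $B,R,\lambda,L,\ell$.

**Lemma 4.7 (Actor).** *If $\alpha_t$ is deterministic and $0<\alpha_t\le c\beta_t$, then*

$$
\|\nabla J(\theta_t)\|^2+\|\bar h_t\|^2\le\frac2{\alpha_t}\mathbb E_t[J(\theta_{t+1})-J(\theta_t)]+3B^2\|e_t\|^2+3B^2\mathcal E_{app}^2+CD_t^2(\zeta+\beta_tv).
$$

**Lemma 4.8 (Critic).** *Under the same condition,*

$$
3B^2\|e_t\|^2\le\|\bar h_t\|^2+\frac{12B^2}{\lambda\beta_t}\mathbb E_t[W_t-W_{t+1}]+CD_t^2(\zeta+\beta_tv).
$$

### 4.4 Convergence Rate and Sample Complexity without (H)

Adding the two lemmas cancels both $\|e_t\|^2$ and $\|\bar h_t\|^2$. Summing over $t$ gives the following result.

**Theorem 4.9.** *Let $\alpha_t>0$ be deterministic and nonincreasing, with $\alpha_t\le c\beta_t$ for $t\ge t_0$. Then*

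$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le3B^2\mathcal E_{app}^2+\frac{2R}{T\alpha_T}+C\Big(\frac{t_0}T+\frac{\tau\log T_{\max}}{\sqrt T}+\frac{\tau}{T_{\max}}\Big).
$$

Each of the following choices yields (1). If $\mathcal E_{app}\le1$ then $\mathcal E_{app}^2\le\mathcal E_{app}$, and otherwise (1) follows from $\|\nabla J\|\le\lambda\ell$.

- Take $\alpha_t=c\beta_t$ and $t_0=1$. By Proposition 4.6, a valid $c$ can be computed from $|\mathcal S|,B,R,\lambda$.
- Take $\alpha_t=\beta_t/\log(2+t)$ and $t_0=2^{1/c}$. This two-timescale schedule uses no problem constants.

**Corollary 4.10.** *With either choice, $T_{\max}=\lceil\sqrt T\rceil$ and $\mathcal E_{app}^2\le\epsilon$, we have $\min_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2=\mathcal O(\epsilon)$ after $T=\widetilde{\mathcal O}(\tau^2/\epsilon^2)$ iterations.*

This follows by substitution. A rollout with $j>j_{\max}$ may be stopped after one transition without changing (4). An iteration then costs at most $1+\log T_{\max}$ samples in expectation.

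## 5 A Two-State Example

Let $\mathcal S=\{-1,1\}$, with the next state uniform whatever the action. Let $\mathcal A=\{0,1\}$, $r(s,a)=a$, $\phi(s)=s$ and $\pi_\theta(1|s)=1/(1+e^{-\theta})$.

Then $J(\theta)=1/(1+e^{-\theta})$ is smooth, $A_\theta=1$, $V_\theta=0$ and $\omega^*=0$. Assumptions 4.1–4.3 hold with $\tau^\theta=1$ and $\mathcal E_{app}=0$. Take $R_\omega=2$ and $(\theta_1,\eta_1,\omega_1)=(0,\tfrac12,0)$.

**Proposition 5.1.** *With the stepsizes (6), $T\ge2$ and $T_{\max}=\lceil\sqrt T\rceil$, every run satisfies $\min_{t\le T}|\nabla J(\theta_t)|^2\ge e^{-C\sqrt{\log T}}$ for an absolute constant $C$.*

This lower bound decays more slowly than any negative power of $T$. With constants independent of $T_{\max}$, (1) would give $\widetilde{\mathcal O}(T^{-1/2})$. There is no conflict with Theorem 4.5, because here the smallest $G$ in (H) grows with $T_{\max}$. Thus (H) cannot be removed unless the stepsizes change.

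## 6 Conclusions and Limitations

The convergence theorem for MAC follows from a variance bound and the policy gradient identity. This is possible because (H) is very restrictive. With a different actor stepsize, the same rate holds without (H).

Theorem 4.9 has three limitations. It uses a mixing bound valid over all runs. Its constants involve $L$ and $\ell$, which can be large when mixing is slow, as can the corresponding constants in the original analysis. Finally, the tuning-free schedule has a burn-in exponential in $1/c$.

# Appendix

## A Proof of the Original Theorem

### A.1 Proof of Proposition 4.4

Scale so that $\|f\|_\infty=1$, and let $\tilde f=f-\Gamma_\theta f$, so $\|\tilde f\|_\infty\le2$. By (3), the mean of $\tilde f(z^{i+1+m})$ given $z^1,\dots,z^i$ has norm at most $2\cdot2^{-\lfloor m/\tau^\theta\rfloor}$. Expanding the square therefore gives at most

$$
4n+8n\sum_{m\ge0}2^{-\lfloor m/\tau^\theta\rfloor}=4n+16\tau^\theta n\le20\tau^\theta n.\qquad\blacksquare
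$$

### A.2 Proof of Theorem 4.5

Fix $t$ and a history of positive probability before iteration $t$. There are countably many histories, so it suffices to treat each one. Write $\theta=\theta_t$, $\tau=\tau^\theta$ and $n=2^{j_{\max}-1}>T_{\max}/4$.

If $\mathcal E_{app}>R$ or $n<\tau j_{\max}$, the claim follows from $\|\nabla J\|\le G$. So assume $\mathcal E_{app}\le R$ and $n\ge\tau j_{\max}$.

**Step 1: the tracker can become large.** Fix $s^\circ$ with $\mu_0(s^\circ)>0$. A *long rollout* is a rollout of level $j_{\max}$ from $s^\circ$ whose $2n$ transitions all satisfy $p(s'|s,a)>0$. Since policies are positive, each long rollout has positive probability at every iteration, whatever the past. On a long rollout, (4) reads

$$
\hat f=\sum_{i=n+1}^{2n}f(z^i)-\sum_{i=2}^nf(z^i).\tag{8}
$$

Let $\rho$ be the maximum of $|\hat r|$ over long rollouts. Continue the history by repeating a maximizing rollout until the first time $t'$ with $\sum_{k=t}^{t'-1}\beta_k\ge1$. This sum is at most $2$. By (5),

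$$
\eta_{t'}=q\eta_t\pm(1-q)\rho,\qquad q=\prod_{k=t}^{t'-1}(1-\beta_k)\le\tfrac12,
$$

so $\rho\le2|\eta_{t'}|+|\eta_t|$. By (6), $\|\theta_{k+1}-\theta_k\|\le(1+k)^{-3/4}\le\beta_kt^{-1/4}$ for $k\ge t$. Hence the iterate $(\theta',\eta',\omega')$ at one of the times $t,t'$ satisfies

$$
\rho\le3|\eta'|,\qquad\|\theta'-\theta\|\le2t^{-1/4}.\tag{9}
$$

At that iterate the actor direction is $h=y-\eta'\psi_{\theta'}$, where

$$
y(z)=\big(r(s,a)+(\phi(s')-\phi(s))^\top\omega'\big)\psi_{\theta'}(z),\qquad\|y\|_\infty\le3RB.
$$

The iterate is reached with positive probability. So (H) gives $\|\hat h\|\le G$ for this $h$ on every long rollout.

**Step 2: rewards and scores cannot both fluctuate much.** Take a separate stationary trajectory of $\pi_\theta$ with $n$ transitions and states $s^1,\dots,s^{n+1}$. Write $\Sigma f$ for the sum of $f$ along it, and set

$$
\operatorname{sd}(Y)^2=\mathbb E\big[\|Y-\mathbb E[Y|s^1]\|^2\,\big|\,s^1\big].
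$$

Proposition 4.4 gives $\operatorname{sd}(\Sigma f)\le\sigma\|f\|_\infty$ with $\sigma=\sqrt{20\tau n}$.

Let $U$ be the set of states reachable from $s^\circ$ in exactly $n$ steps. By (3), $d_\theta(U^c)\le2^{-j_{\max}}\le1/n$.

If $s^1\in U$, prefix the trajectory with a fixed $n$-step path from $s^\circ$ to $s^1$. The result is a long rollout, and by (8), $\hat f-\Sigma f$ depends only on $s^1$. Thus $\operatorname{sd}(\Sigma r)\le\rho$ and $\operatorname{sd}(\Sigma h)\le G$. By (9),

$$
\operatorname{sd}(\Sigma r)\operatorname{sd}(\Sigma\psi_{\theta'})\le3\operatorname{sd}(\eta'\Sigma\psi_{\theta'})=3\operatorname{sd}(\Sigma y-\Sigma h)\le9RB\sigma+3G.
$$

If $s^1\notin U$, the same product is at most $RB\sigma^2$. Therefore

$$
\mathbb E[\operatorname{sd}(\Sigma r)\operatorname{sd}(\Sigma\psi_{\theta'})]\le9RB\sigma+3G+20RB\tau.\tag{10}
$$

**Step 3: the gradient is a covariance.** Let

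$$
Z=\Sigma\delta^*_\theta=\Sigma r+V_\theta(s^{n+1})-V_\theta(s^1)-nJ(\theta).
$$

We have $\|V_\theta\|_{L^2(d_\theta)}\le R+\mathcal E_{app}\le2R$, so $\delta^*_\theta$ has $L^2(\Gamma_\theta)$ norm at most $5R$. Both $Z$ and $\Sigma\psi_\theta$ are sums of martingale differences. With (2), this gives

$$
\mathbb E[Z|s^1]=0,\qquad\mathbb EZ^2\le25R^2n,\qquad\mathbb E[Z\,\Sigma\psi_\theta]=n\nabla J(\theta).
$$

Split $\psi_\theta=(\psi_\theta-\psi_{\theta'})+\psi_{\theta'}$ and apply Cauchy–Schwarz given $s^1$. Then use (9) and (10):

$$
\begin{aligned}
n\|\nabla J(\theta)\|&\le\mathbb E\big[\operatorname{sd}(Z)\operatorname{sd}(\Sigma(\psi_\theta-\psi_{\theta'}))\big]+\mathbb E\big[\big(\operatorname{sd}(V_\theta(s^{n+1}))+\operatorname{sd}(\Sigma r)\big)\operatorname{sd}(\Sigma\psi_{\theta'})\big]\\
&\le5R\sqrt n\cdot2K\sigma t^{-1/4}+2RB\sigma+9RB\sigma+3G+20RB\tau.
\end{aligned}
$$

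Since $1\le\tau\le n$, it follows that $\|\nabla J(\theta)\|\le C\sqrt\tau\,(t^{-1/4}+n^{-1/2})$. Square this and use $n>T_{\max}/4$. $\blacksquare$

**Remark (a single trajectory).** Suppose each rollout starts where the previous one ended. Choose $s^\circ$ with $d_\theta(s^\circ)>0$. From any state, a rollout of sufficiently high level $j>j_{\max}$ can end at $s^\circ$, and it has $|\hat r|\le R$.

In Step 1, make one such return. Then repeat the pair (maximizing rollout, return) until the $\beta_k$ of the pairs sum to at least $1$. In the resulting convex combination for $\eta$, the first member of each pair has at least half the weight of the second. The maximizing rollouts thus have total weight at least $1/6$.

This gives $\rho\le9|\eta'|+6R$ and $\|\theta'-\theta\|\le4t^{-1/4}$ in place of (9), which changes only constants. Appendix B allows arbitrary initial states as written.

## B Convergence Analysis without (H)

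### B.1 Preliminary Results

**Lemma B.1.** *If $f$ is determined by the history before iteration $t$, then*

$$
\mathbb E_t\hat f=\mathbb E_tf^{j_{\max}},\qquad\|\mathbb E_t\hat f-\Gamma_{\theta_t}f\|^2\le\zeta\|f\|_\infty^2,\qquad\mathbb E_t\|\hat f\|^2\le v\|f\|_\infty^2.
$$

*Proof.* View the rollout as part of an infinite trajectory independent of the level, and scale so that $\|f\|_\infty=1$. Averaging (4) over the level telescopes to the first claim. Proposition 4.4 gives $\mathbb E_t\|f^j-\Gamma_{\theta_t}f\|^2\le20\tau2^{-j}$, which yields the second. It also yields

$$
\mathbb E_t\|\hat f\|^2\le2+2\sum_{j=1}^{j_{\max}}2^j\,\mathbb E_t\|f^j-f^{j-1}\|^2\le2+240\tau j_{\max}\le v.\qquad\blacksquare
$$

**The mean field.** For $x=(\eta/\lambda,\omega)$, let $F_x=((r-\eta)/\lambda,\ g)$. By (5), $x_{t+1}$ is the projection of $x_t+\beta_t\hat F_{x_t}$ onto $\mathbb R\times\Omega$. The definition of $\omega^*$ gives

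$$
\Gamma_\theta F_x=-M_\theta(x-x^*(\theta)),\qquad M_\theta=\begin{pmatrix}1&0\\ \lambda\,\mathbb E_{d_\theta}\phi&A_\theta\end{pmatrix}.
$$

For $e=(e',e'')$ we have $\langle e,M_\theta e\rangle\ge\lambda(|e'|^2-|e'|\|e''\|+\|e''\|^2)$. Since also $\|A_\theta\|\le2$,

$$
\langle e,M_\theta e\rangle\ge\tfrac\lambda2\|e\|^2,\qquad\|M_\theta\|\le3.\tag{11}
$$

At iteration $t$, the definitions give $\|h\|_\infty\le BD_t$, $\|F_{x_t}\|_\infty\le2D_t/\lambda$ and $\|e_t\|\le D_t/\lambda$.

**Proof of Proposition 4.6.** For a stochastic matrix $P$, let $w(s)$ be the sum, over spanning trees directed towards $s$, of the product of the entries of $P$ on the tree's edges. The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that $wP=w$ for irreducible $P$. By continuity this holds for every stochastic $P$. For $P_\theta$, some state is reachable from all others, so $w\ne0$ and $d_\theta=w/\sum_sw(s)$.

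Let $\Delta=\|\theta-u\|$. By Assumption 4.2, corresponding entries of $\pi_\theta$ and $\pi_u$, and hence of $P_\theta$ and $P_u$, agree within a factor $e^{B\Delta}$. Trees have $|\mathcal S|-1$ edges, so $\Gamma_\theta\ge e^{-2|\mathcal S|B\Delta}\Gamma_u$ entrywise (compare O'Cinneide, 1993). Thus $\|\Gamma_\theta-\Gamma_u\|_1\le4|\mathcal S|B\Delta$.

Now $\Gamma_uF_{x^*(u)}=0$ and $\|F_{x^*(u)}\|_\infty\le4R/\lambda$. So (11) gives

$$
\tfrac\lambda2\|x^*(u)-x^*(\theta)\|\le\|(\Gamma_\theta-\Gamma_u)F_{x^*(u)}\|\le16|\mathcal S|BR\Delta/\lambda.\qquad\blacksquare
$$

### B.2 Proof of Lemma 4.7

Write $\nabla J=\nabla J(\theta_t)$. Smoothness and Lemma B.1 give

$$
\frac2{\alpha_t}\mathbb E_t[J(\theta_{t+1})-J(\theta_t)]+L\alpha_tB^2D_t^2v\ \ge\ 2\langle\nabla J,\bar h_t\rangle=\|\nabla J\|^2+\|\bar h_t\|^2-\|\bar h_t-\nabla J\|^2.
$$

The score has mean zero given $s$, so (2) implies

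$$
\Gamma_{\theta_t}h-\nabla J=\Gamma_{\theta_t}\big[(\phi(s')^\top\omega_t-V_{\theta_t}(s'))\,\psi_{\theta_t}\big].
$$

As $s'$ has law $d_{\theta_t}$, this has norm at most $B(\|e_t\|+\mathcal E_{app})$. By Lemma B.1,

$$
\|\bar h_t-\nabla J\|^2\le3B^2(\|e_t\|^2+\mathcal E_{app}^2+D_t^2\zeta).
$$

Substitute this bound and use $\alpha_t\le c\beta_t$. $\blacksquare$

### B.3 Proof of Lemma 4.8

Drop the index $t$. The minimum in (7) is attained at some $u$, by continuity and coercivity. Put $y=x-x^*(u)$ and $q=\theta-u$.

Comparison with the candidate $\theta$ gives $W=\|y\|^2+\kappa\|q\|^2\le\|e\|^2$. Also $\|y-e\|\le\ell\|q\|$. Hence

$$
\kappa\|q\|^2\le(\|e\|-\|y\|)(\|e\|+\|y\|)\le2\ell\|q\|\|e\|,
$$

and so

$$
\|y\|\le\|e\|,\qquad\kappa\|q\|\le2\ell\|e\|,\qquad\|y-e\|\le\tfrac\lambda{12}\|e\|.
$$

With (11), the last bound gives $\langle y,M_\theta e\rangle\ge\frac\lambda4\|e\|^2$.

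Use the same $u$ as a candidate at time $t+1$. Projection does not increase the distance to $x^*(u)\in\mathbb R\times\Omega$, so

$$
W_{t+1}\le\|y+\beta\hat F_x\|^2+\kappa\|q+\alpha\hat h\|^2.
$$

Expand and take expectations, using Lemma B.1 and $\alpha\le c\beta$:

$$
\begin{aligned}
\frac{\mathbb E_tW_{t+1}-W}{\beta}&\le-\frac\lambda2\|e\|^2+2\|e\|\Big(\frac{2D\sqrt\zeta}\lambda+2\ell c\|\bar h\|\Big)+CD^2\beta v\\
&\le-\frac\lambda4\|e\|^2+\frac{32\ell^2c^2}\lambda\|\bar h\|^2+CD^2(\zeta+\beta v).
\end{aligned}
$$

The second line uses $2\|e\|(X+Y)\le\frac\lambda4\|e\|^2+\frac8\lambda(X^2+Y^2)$. Multiply by $12B^2/\lambda$. The coefficient of $\|\bar h\|^2$ becomes $384/400<1$. $\blacksquare$

### B.4 Proof of Theorem 4.9

**The tracker.** By Lemma B.1, $\hat r_t$ has conditional mean in $[0,R]$ and conditional variance at most $vR^2$. By convexity, $m_t=\mathbb E\eta_t^2/R^2-1$ satisfies

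$$
m_1\le0,\qquad m_{t+1}\le(1-\beta_t)m_t+\beta_t^2v.
$$

Since $\beta_{t+1}=\beta_t(1+\beta_t^2)^{-1/2}\ge\beta_t(1-\beta_t/2)$, induction gives $m_t\le2v\beta_t$. For $t\ge v^2$ we therefore have $\mathbb E\eta_t^2\le3R^2$. Consequently $\mathbb ED_t^2\le25R^2$ and $\mathbb EW_t\le25R^2/\lambda^2$.

**Early iterations.** At most $t_0+\min\{T,v^2\}\le t_0+v\sqrt T$ indices $t\le T$ satisfy $t<\max\{t_0,v^2\}$. Each contributes at most $\lambda^2\ell^2$ to $\sum_t\mathbb E\|\nabla J(\theta_t)\|^2$.

**Later iterations.** For the remaining indices, Lemmas 4.7 and 4.8 add up to

$$
\mathbb E\|\nabla J(\theta_t)\|^2\le3B^2\mathcal E_{app}^2+\frac2{\alpha_t}\mathbb E[J(\theta_{t+1})-J(\theta_t)]+\frac{12B^2}{\lambda\beta_t}\mathbb E[W_t-W_{t+1}]+C(\zeta+\beta_tv).
$$

For $X_t\ge0$ and positive nondecreasing $w_t$, summation by parts gives

$$
\sum_{t=t_1}^Tw_t(X_t-X_{t+1})\le w_T\max_{t_1\le t\le T}X_t.
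$$

Apply this to $X_t=R-\mathbb EJ(\theta_t)$ with $w_t=1/\alpha_t$, and to $X_t=\mathbb EW_t$ with $w_t=1/\beta_t$. Since $\sum_{t\le T}\beta_t\le2\sqrt T$, all iterations together give

$$
\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le3B^2\mathcal E_{app}^2T+\frac{2R}{\alpha_T}+C\big(t_0+v\sqrt T+\zeta T\big).
$$

Divide by $T$. $\blacksquare$

## C Proof of Proposition 5.1

Let $S_t=\sum_{k\le t}\hat h_k^2$. At the first iteration $h=(a-\frac12)^2=\frac14$ on every transition, so $S_1=1/16$.

By (4), $|\hat f|\le T_{\max}\|f\|_\infty$ for every $f$. Thus $|\eta_t|\le T_{\max}$ and $|\hat h_t|\le T_{\max}(T_{\max}+5)$. It follows that $S_T/S_1$ is bounded by a polynomial in $T$.

For $t\le T$, Cauchy–Schwarz gives

$$
\theta_t^2\le\sum_{k\ge1}(1+k)^{-3/2}\sum_{k\le T}\frac{\hat h_k^2}{S_k}\le2\Big(1+\ln\frac{S_T}{S_1}\Big)=\mathcal O(\log T).
$$

The claim follows from $J'(\theta)=e^{-|\theta|}/(1+e^{-|\theta|})^2\ge e^{-|\theta|}/4$. $\blacksquare$
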